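\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\ind}{\operatorname{ind}}

\title{Optimal Approximation Schemes for the Worst-Case Problem in Preference Robust Shortfall Risk Based on Cumulative Prospect Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The preference robust shortfall risk measure of Zhang and Xu \cite{ZX21} is defined through the worst S-shaped value function and the worst inverse S-shaped weighting functions in given ambiguity sets. Their main theorem expresses this worst case as a nonconvex bilinear program. We show that the program can be solved globally, to any fixed accuracy $\epsilon$, in polynomial time. When the functions have bounded slopes, $2^{O(\epsilon^{-1/3})}$ linear programs suffice, whatever the numbers of scenarios, breakpoints and questionnaires. The exponent becomes $1/2$ when only one kind of function has bounded slopes. Both exponents are optimal: unconditionally in an oracle model, and for all algorithms under a hypothesis on 3-SAT. The scheme extends to joint ambiguity sets with bilinear constraints. For exact computation, we show that one linear program suffices if the ball of weighting functions is an unweighted $L_1$-ball, whereas two arbitrarily close weights make the problem NP-hard. The risk measure itself has a polynomial-time approximation scheme, but no fully polynomial one unless ${\rm P}={\rm NP}$.
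\end{abstract}

\section{Introduction}

Consider a random loss $\xi$, an increasing value function $v$ with $v(0)=0$, and two probability weighting functions $w^-,w^+$. The cumulative prospect theory of Tversky and Kahneman \cite{TK92} evaluates $\xi$ by
\begin{equation}\label{eq:cpt}
\E_{w^-w^+}[v(\xi)]=\int_0^\infty w^+(\PP(v(\xi)\ge t))\,dt-\int_{-\infty}^0w^-(\PP(v(\xi)\le t))\,dt .
\end{equation}
Mao and Cai \cite{MC18} put this functional in place of the expectation in the shortfall risk measure of F\"ollmer and Schied \cite{FS02}. For a decision maker whose three functions are only partly known, Zhang and Xu \cite{ZX21} propose the robust model
\begin{equation}\label{eq:rho}
\mbox{(PRGSR-CPT)}\quad \rho(\xi):=\inf\{x:h(x)\le0\},\qquad
h(x):=\sup_{v\in\cV,\;w^\pm\in\cW}\E_{w^-w^+}[v(\xi-x)].
\end{equation}
Here $\cV$ consists of the S-shaped value functions that agree with a list of elicited choices. The set $\cW$ is a ball of inverse S-shaped functions around a nominal $w_0$, with distance $\int_0^1\tilde g\,|w'-w_0'|$ for a given weight $\tilde g$.

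When only one kind of function is ambiguous, the inner problem is linear. This underlies the tractable models of Armbruster and Delage \cite{AD15} for utility functions, Delage et al.\ \cite{DGX22} for loss functions, and Wang and Xu \cite{WX23} for distortion functions. Two sources of ambiguity lead to products of unknowns. Haskell et al.\ \cite{HFD16} meet such products when both the utility and the distribution are ambiguous, and use linear and semidefinite relaxations.

For model \eqref{eq:rho}, the main theorem of Zhang and Xu \cite[Theorem 4.1]{ZX21} states that $h(x)$ is the value of a finite bilinear program. They go on to treat each product as a new variable, but the resulting linear program does not force these variables to be products. Zhang, Delage and Xu \cite{ZDX26} have recently extended the reformulation to joint ambiguity sets, where the constraints are bilinear as well. They design queries that make the constraints linear and approximate the remaining objective by a piecewise McCormick relaxation. To our knowledge, neither a polynomial-time guarantee nor a proof of hardness has been given for these programs.

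This paper supplies both, with matching exponents. Let the slopes of the piecewise linear value and weighting functions in the program be at most $2^{\Lambda_v}$ and $2^{\Lambda_w}$, after normalization. Such bounds always hold with exponents logarithmic in the reciprocal grid spacing. Put
\begin{equation}\label{eq:K}
\Lambda:=\min\{\Lambda_v,\Lambda_w\},\qquad
K(\epsilon):=\min\left\{\Big(\frac{\Lambda_v\Lambda_w}{\epsilon}\Big)^{1/3},\ \Big(\frac{\Lambda}{\epsilon}\Big)^{1/2},\ \frac1\epsilon\right\}.
\end{equation}
Our results are as follows.
\begin{itemize}
\item A feasible triple that is within $\epsilon$ of the global optimum can be found with $2^{O(\Lambda+K(\epsilon))}$ linear programs. For fixed $\epsilon$ it can be found in polynomial time, regardless of the slopes. The same holds with any number of bilinear elicitation constraints, which are then met to within $\epsilon$ (Theorem \ref{thm:main}).
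\item Any deterministic method that accesses the ambiguity set through convex subproblems needs $2^{\Omega(K(\epsilon))}$ of them. This matches the upper bound for all $\epsilon\le1/\Lambda$. Under a hypothesis on 3-SAT, no algorithm improves any of the three exponents in \eqref{eq:K} (Theorem \ref{thm:lower}).
\item For constant $\tilde g$, the choice used in the experiments of \cite{ZX21}, the worst weighting functions are explicit and $h(x)$ is the value of one linear program. For $\tilde g$ with values in $\{1,1+\delta\}$, computing $h(x)$ is NP-hard, however small $\delta>0$ is. Hence the linear program of \cite{ZX21} cannot be exact in general unless ${\rm P}={\rm NP}$. For every $\tilde g$, the risk measure $\rho(\xi)$ has a polynomial-time approximation scheme (Theorems \ref{thm:exact} and \ref{thm:lower}).
\end{itemize}

The exponent $1/3$ arises as follows. With $2^{O(k)}$ cells, a Lipschitz concave function can be located to within $O(k^{-2})$ uniformly, and its derivative to within $O(k^{-1})$ in $L_1$. The error of linearizing \eqref{eq:cpt} on a cell is the product of these two quantities. The two entropy rates are classical; see Bronshtein \cite{Br76}, Guntuboyina and Sen \cite{GS13}, and van der Vaart and Wellner \cite[Section 2.7]{VW96}. The product form of the error is familiar from McCormick envelopes \cite{Mc76}. Shi and Wu \cite{SW11} and Alon et al.\ \cite{ALSV13} enumerate nets to solve other bilinear problems. What is new here is the combination of the two rates, its dependence on the slopes, and a construction showing that it cannot be improved.

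Section 2 sets up the model, and Section 3 establishes three structural properties of the ambiguity sets. Section 4 turns them into algorithms. Section 5 contains the lower bounds and Section 6 some open points. One long proof is placed in the appendix.

We write $a_+=\max\{a,0\}$. All data are rational, and constants in $O(\cdot)$ are absolute. A \emph{prospect} is a random variable with finitely many values, all in the domain of the value functions. Three acronyms are used:
\begin{itemize}
\item CPT -- cumulative prospect theory;
\item PRGSR -- preference robust generalized shortfall risk measure;
\item LP -- linear program.
\end{itemize}

\section{The PRGSR-CPT model and its bilinear program}

Fix $\alpha<0<\beta$, $-1\le b_l<0<b_r\le1$ and $p^*\in(0,1)$. Let $\cV_S$ be the set of continuous non-decreasing functions on $[\alpha,\beta]$ that are convex on $[\alpha,0]$, concave on $[0,\beta]$, and take the values $b_l,0,b_r$ at $\alpha,0,\beta$. Let $\cW_{inS}$ be the set of continuous non-decreasing functions on $[0,1]$ that are concave on $[0,p^*]$, convex on $[p^*,1]$, and fix $0$ and $1$.

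\begin{definition}[Ambiguity sets \cite{ZX21}]
Given prospects $\gamma_m,\eta_m$, fixed reference weighting functions $w_*^\pm$, a nominal $w_0\in\cW_{inS}$, a weight $\tilde g\ge0$ and a radius $r\ge0$, let
\begin{align}
\cV&:=\{v\in\cV_S:\ \E_{w_*^-w_*^+}[v(\gamma_m)]\le\E_{w_*^-w_*^+}[v(\eta_m)],\ m=1,\dots,M\},\label{eq:V}\\
\cW&:=\Big\{w\in\cW_{inS}:\ \int_0^1\tilde g\,|w'-w_0'|\le r\Big\}.\label{eq:W}
\end{align}
\end{definition}

The certainty equivalent constraints of \cite{ZX21} are the comparisons in which one prospect is zero. The integral in \eqref{eq:W} is the closed form of the pseudo-metric used there.

\begin{assumption}\label{as}
The loss takes values $\xi_1<\dots<\xi_N$ with $\xi_N-\xi_1\le\min\{-\alpha,\beta\}$. A grid $0=t_0<\dots<t_T=1$ contains $p^*$ and all the numbers $\PP(\xi\le\xi_i)$ and $\PP(\xi>\xi_i)$. On $(t_{l-1},t_l)$ we have $w_0'=\psi_l^0>0$ and $\tilde g=g_l$. The set $\cV$ contains a strictly increasing function.
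\end{assumption}

This assumption is in force throughout, and $x$ ranges over $[\xi_1,\xi_N]$. The program in \cite{ZX21} depends on $\tilde g$ only through its averages over the grid intervals, so step functions cover all of its instances. Strictly increasing functions are dense in the convex sets $\cV$ and $\cW$. Requiring strict monotonicity, as in \cite{ZX21}, therefore gives the same $h$.

For a prospect $\zeta$ and a triple $z=(v,w^-,w^+)$, write $B_\zeta(z):=\E_{w^-w^+}[v(\zeta)]$. Then
\begin{align}
B_\zeta(z)&=\int_0^\beta w^+(\PP(\zeta>y))v'(y)\,dy-\int_\alpha^0w^-(\PP(\zeta<y))v'(y)\,dy\label{eq:B1}\\
&=\sum_{y>0}v(y)\big[w^+(\PP(\zeta\ge y))-w^+(\PP(\zeta>y))\big]\notag\\
&\qquad+\sum_{y<0}v(y)\big[w^-(\PP(\zeta\le y))-w^-(\PP(\zeta<y))\big].\label{eq:B2}
\end{align}
By \eqref{eq:B1}, $B_\zeta(z)$ is non-decreasing in $\zeta$. Thus $h$ is non-increasing and $h(\xi_N)\le0$. Summation by parts shows that \eqref{eq:B1} and \eqref{eq:B2} agree for all absolutely continuous functions vanishing at $0$. They define a bilinear form in $v$ and $(w^-,w^+)$ on that space, and
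\begin{equation}\label{eq:holder}
|B_\zeta(z)|\le\min\Big\{\|v'\|_1\max_\pm\|w^\pm\|_\infty,\ \ \|v\|_\infty\sum_\pm\|(w^\pm)'\|_1\Big\}.
\end{equation}

Let $W$ be the set of $w\in\cW$ that are piecewise linear on the grid $\{t_l\}$. Let $V$ be the set of $v\in\cV$ that are piecewise linear with breakpoints at $\alpha,0,\beta$ and at the values of $\xi-x$, $\gamma_m$ and $\eta_m$. With slopes as coordinates, both are polytopes. They have LP descriptions of polynomial size, using auxiliary variables for the absolute values. The result we set out to improve reads as follows.

\begin{proposition}[{\cite[Theorem 4.1]{ZX21}}]
For fixed $x$,
\begin{equation}\label{eq:bil}
h(x)=\max\{B_{\xi-x}(z):\ z\in V\times W\times W\}.
\end{equation}
\end{proposition}

\begin{proof}
Replace $v,w^-,w^+$ by their linear interpolants. This keeps their shapes. By \eqref{eq:B2}, it keeps the objective and the comparisons in \eqref{eq:V}. By Jensen's inequality on each grid interval, it does not increase the distance in \eqref{eq:W}.
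\end{proof}

\section{Structure of the ambiguity sets}

\subsection{Extreme elements of the unweighted ball}

In a total variation ball of distributions, the worst case moves mass from the best outcomes to the worst one; see Jiang and Guan \cite{JG18}. The next proposition shows that the shape constraints still leave a single best way to move the mass.

\begin{proposition}\label{prop:ext}
Let $\tilde g\equiv1$. One can compute in polynomial time $\underline w,\overline w\in W$ such that $\underline w\le w\le\overline w$ for all $w\in W$.
\end{proposition}

\begin{proof}
For $w\in W$, the difference $w-w_0$ vanishes at $0$ and $1$ and has total variation at most $r$. Hence $w\le\min\{1,w_0+r/2\}$. Choose $c\ge0$ with
$\int_{p^*}^1\min\{w_0',c\}=(1-w_0(p^*)-r/2)_+$, and define a piecewise linear function by $\overline w(0)=0$ and
\[
\overline w(t_l)=\begin{cases}\min\{1,w_0(t_l)+r/2\},&0<t_l\le p^*,\\[2pt]
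1-\int_{t_l}^1\min\{w_0',c\},&p^*\le t_l\le1.\end{cases}
\]
The formulas agree at $p^*$, and $\overline w\in\cW_{inS}$. The function $\overline w-w_0$ rises by at most $r/2$ on $[0,t_1]$, is non-increasing afterwards, and ends at $0$. So $\overline w\in W$.

We have $w\le\overline w$ on $[0,p^*]$, and also on $[p^*,1]$ if $c=0$. Suppose $c>0$. Let $\tau\in[p^*,1]$ be the grid point with $w_0'\le c$ on $(p^*,\tau)$ and $w_0'>c$ on $(\tau,1)$. On $[p^*,\tau]$ we have $\overline w=w_0+r/2\ge w$. On $[\tau,1]$ the function $\overline w$ is affine, $w$ is convex, and $w\le\overline w$ at both ends. Thus $w\le\overline w$ everywhere.

The map $w\mapsto1-w(1-\cdot)$ reverses order and preserves distances and inverse S-shapes, with $1-p^*$ in place of $p^*$. Applying the construction to the reflected ball gives $\underline w$.
\end{proof}

\subsection{Projections of the weighted ball}

For general $\tilde g$, we show that $W$ has few edge directions and apply the method of Onn and Rothblum \cite{OR04}. Identify $w\in W$ with its slope vector $\psi\in\R^T$, and put $\Delta_l=t_l-t_{l-1}$.

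\begin{proposition}\label{prop:proj}
Let $\Pi:\R^T\to\R^N$ be linear. With $T^{O(N)}$ LPs, one can compute $T^{O(N)}$ points of $W$ that include a maximizer of $c^\top\Pi\psi$ over $W$ for every $c\in\R^N$.
\end{proposition}

\begin{proof}
Take an edge of $W$ with direction $e$. Choose $\psi$ in its relative interior so that $\psi_l\notin\{0,\psi_l^0\}$ whenever $e_l\ne0$. Call a maximal run of equal slopes $\psi_l$ on one side of $p^*$ a block. Since $\psi\pm te\in W$ for small $t$, the vector $e$ is constant on blocks. Suppose it is nonzero on $s$ blocks.

Let $\mathcal L$ be the space of vectors $f$ that are constant on each of these $s$ blocks, vanish elsewhere, and satisfy $\sum_l\Delta_lf_l=0$. If the radius constraint is active at $\psi$, require also
\[
\sum_lg_l\Delta_l\operatorname{sgn}(\psi_l-\psi_l^0)f_l=0.
\]
Then $e\in\mathcal L$. Moreover, $\psi\pm tf\in W$ for every $f\in\mathcal L$ and small $t$. An edge is a one-dimensional face, so $\mathcal L=\R e$ and $s\le3$. On a block, $\psi_l-\psi_l^0$ is monotone and changes sign at most once. Hence $\mathcal L$ is determined by at most nine indices and a bounded number of binary choices. We can therefore list $O(T^9)$ vectors that include a direction of every edge.

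The hyperplanes $\{c:c^\top\Pi e=0\}$, for listed $e$ with $\Pi e\ne0$, cut $\R^N$ into $T^{O(N)}$ open regions. A point in each region is found by inserting the hyperplanes one at a time and testing by LP which regions split. A vertex of $W$ is optimal exactly when no edge leaving it improves the objective. So the optimal face is the same for all $c$ in a region, and by continuity its points remain optimal on the closure. One maximizer per region suffices.
\end{proof}

\subsection{A cover on which the CPT functional is almost affine}

We need a polyhedral form of the entropy bounds cited in the introduction, with only logarithmic dependence on the Lipschitz constant. Step 2 below adapts the coding of Lipschitz functions due to Kolmogorov and Tikhomirov \cite{KT59}.

\begin{lemma}\label{lem:cover}
Let $k\ge\lambda\ge1$ be integers. The concave non-decreasing functions $f:[0,1]\to[0,1]$ with $f(0)=0$ and Lipschitz constant at most $2^\lambda$ can be covered by at most $2^{9k}$ cells, such that any $f,\bar f$ in one cell satisfy
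\[
\|f'-\bar f'\|_1\le10\lambda/k,\qquad\|f-\bar f\|_\infty\le20\lambda/k^2.
\]
For piecewise linear functions on a given grid, each cell is an explicit polyhedron whose size is polynomial in $k$ and the size of the grid.
\end{lemma}

\begin{proof}
\underline{Step 1.} Put $L=2^\lambda$, $m=\lceil k/\lambda\rceil$ and $\theta=1+1/m$. Let $n$ be the least integer with $\theta^n\ge1+L$. Since $\theta^m\ge2$, we have $n\le m(\lambda+1)\le4k$. Define $s_j=\min\{1,(\theta^j-1)/L\}$ for $0\le j\le n$. Then
\[
s_1=1/(mL),\qquad s_{j+1}-s_j\le\theta(s_j-s_{j-1}).
\]
Given $f$, let $i_j=\lfloor\log_\theta(1+f'(s_j))\rfloor$, using right derivatives except at $1$. This is a non-increasing sequence in $\{0,\dots,n\}$, so there are at most $\binom{2n+1}{n}\le2^{8k}$ possibilities.

On $(s_j,s_{j+1})$, set $\ell=\theta^{i_{j+1}}-1$ and $u=\theta^{i_j+1}-1$. Then $\ell\le f'\le u$ and $\ell<u$. Comparing $u$ on each interval with $\ell$ on the preceding one gives
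\[
\int_0^1(1+u)\le s_1\theta^{i_0+1}+\theta^2\int_0^1(1+\ell).
\]
Here $\theta^{i_0+1}\le4L$, $\int_0^1(1+\ell)\le2$ and $\theta^2-1\le3/m$. Therefore
\[
A:=\int_0^1(u-\ell)\le10/m\le10\lambda/k.
\]
We list only the sequences for which $A\le10/m$.

\underline{Step 2.} For each such sequence, define $0=x_0<\dots<x_k=1$ by $\int_0^{x_i}(u-\ell)=iA/k$. The function $F(t)=f(t)-\int_0^t\ell$ is non-decreasing and gains at most $A/k$ on each $[x_i,x_{i+1}]$. So the integers $a_i=\lfloor kF(x_i)/A\rfloor$ satisfy $a_0=0$ and $a_{i+1}-a_i\in\{0,1\}$. This leaves $2^k$ possibilities.

A cell is given by $\ell\le f'\le u$ almost everywhere and $a_i\le kF(x_i)/A\le a_i+1$ for all $i$. These conditions are linear in $f$. For two members of a cell, $\|f'-\bar f'\|_1\le A$. Also $|f-\bar f|\le A/k$ at every $x_i$, and $f-\bar f$ changes by at most $A/k$ on $[x_i,x_{i+1}]$. Thus $\|f-\bar f\|_\infty\le2A/k$.
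\end{proof}

Now let $Z\subset\cV_S\times\cW_{inS}\times\cW_{inS}$ be any polytope of triples that are piecewise linear on the given grids, supplied with an LP description. It need not be a product. Let $\Lambda_v,\Lambda_w$ be positive integers with
\begin{equation}\label{eq:slopes}
\max\{-\alpha,\beta\}\,v'\le2^{\Lambda_v},\qquad(w^\pm)'\le2^{\Lambda_w}\qquad\mbox{on }Z.
\end{equation}
This is not a restriction. The shapes imply $(w^\pm)'\le1/\min\{\Delta_1,\Delta_T\}$, and $v'\le1/y$ if $y$ is the distance from $0$ to the nearest other breakpoint. A known Lipschitz bound, of the kind assumed for $v$ in \cite{ZDX26}, may give smaller values. With $\Lambda$ as in \eqref{eq:K}, define
\[
\phi(k):=\frac1k\min\Big\{1,\frac{\Lambda_v}k\Big\}\min\Big\{1,\frac{\Lambda_w}k\Big\}
=\min\Big\{\frac{\Lambda_v\Lambda_w}{k^3},\frac\Lambda{k^2},\frac1k\Big\}.
\]
Then $\phi(K(\epsilon))=\epsilon$, and $k\phi(k)$ is non-increasing.

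\begin{proposition}\label{prop:cover}
For each integer $k\ge1$, one can list polyhedral cells of polynomial size that cover $Z$ and have the following property. If $z,\bar z\in Z$ lie in one cell, then
\begin{equation}\label{eq:cell}
|B_\zeta(z-\bar z)|\le\phi(k)/4\qquad\mbox{for every prospect }\zeta.
\end{equation}
The number of cells is $2^{O(k)}$ if $k\ge\Lambda$, and $T^{O(k)}$ in all cases.
\end{proposition}

\begin{proof}
It is enough to obtain the bound $800\phi(k)$, because $k$ can then be replaced by $3200k$.

If $k\ge\Lambda_v$, apply Lemma \ref{lem:cover} to $t\mapsto v(\beta t)$ and $t\mapsto-v(\alpha t)$. If $k\ge\Lambda_w$, apply it to the four functions $t\mapsto w^\pm(p^*t)$ and $t\mapsto1-w^\pm(1-(1-p^*)t)$. Take all products of the cells obtained. There are $2^{O(k)}$ of them, and within each,
\[
\|v'-\bar v'\|_1\le20\min\{1,\Lambda_v/k\},\qquad\|(w^\pm-\bar w^\pm)'\|_1\le20\min\{1,\Lambda_w/k\}.
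\]
For a function to which the lemma was not applied, this holds because the left side is at most $4$. In addition, $\|v-\bar v\|_\infty\le20\Lambda_v/k^2$ if $k\ge\Lambda_v$, and $\|w^\pm-\bar w^\pm\|_\infty\le20\Lambda_w/k^2$ if $k\ge\Lambda_w$. When $k\ge\Lambda$, at least one of these is available, and \eqref{eq:holder} gives the bound $800\phi(k)$.

When $k<\Lambda$, we have $\phi(k)=1/k$. Use instead the cells $a_l^\pm\le kw^\pm(t_l)\le a_l^\pm+1$, $l=1,\dots,T$, where $a^-$ and $a^+$ are non-decreasing sequences in $\{0,\dots,k\}$. There are $\binom{T+k}k^2\le(T+1)^{2k}$ such cells. Within each, $\|w^\pm-\bar w^\pm\|_\infty\le1/k$, so \eqref{eq:holder} gives the bound $4/k$.
\end{proof}

\section{Computational schemes}

\subsection{Global approximation of the constraint function}

Since \eqref{eq:cell} holds for all prospects at once, we can treat a problem more general than \eqref{eq:bil}:
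\begin{equation}\label{eq:joint}
h^*:=\max\{B_{\xi-x}(z):\ z\in Z,\ B_{\gamma_m}(z)\le B_{\eta_m}(z)\mbox{ for }m\in\mathcal M\}.
\end{equation}
The finitely many comparisons in $\mathcal M$ are evaluated with the unknown weighting functions, as in a joint ambiguity set \cite{ZDX26}. Program \eqref{eq:bil} is the case $Z=V\times W\times W$ and $\mathcal M=\emptyset$.

\begin{algorithm}\label{alg}
Input: an integer $k\ge1$.
\begin{itemize}
\item[] Step 1. List the cells of Proposition \ref{prop:cover}. For each cell $C$, find $\bar z\in Z\cap C$ by LP, or discard $C$ if there is no such point.
\item[] Step 2. For each remaining cell, form the affine functions $\bar B_\zeta(z):=B_\zeta(z)-B_\zeta(z-\bar z)$ and solve the LP
\[
\max\{\bar B_{\xi-x}(z):\ z\in Z\cap C,\ \bar B_{\gamma_m}(z)\le\bar B_{\eta_m}(z)+\phi(k)/2\mbox{ for }m\in\mathcal M\}.
\]
\item[] Step 3. Return a solution $\hat z$ of the LP with the largest optimal value.
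\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1$ and let \eqref{eq:joint} be feasible. With $k=\lceil\max\{\Lambda,K(\epsilon)\}\rceil$, Algorithm \ref{alg} solves $2^{O(\Lambda+K(\epsilon))}$ LPs. With $k=\lceil1/\epsilon\rceil$, it solves $T^{O(1/\epsilon)}$ LPs. Each LP has size polynomial in $k$ and the input length. In both cases $\hat z\in Z$ and
\[
B_{\xi-x}(\hat z)\ge h^*-\epsilon,\qquad B_{\gamma_m}(\hat z)\le B_{\eta_m}(\hat z)+\epsilon\quad(m\in\mathcal M).
\]
In particular, for program \eqref{eq:bil} the triple $\hat z$ is feasible and $0\le h(x)-B_{\xi-x}(\hat z)\le\epsilon$.
\end{theorem}

\begin{proof}
The counts follow from Proposition \ref{prop:cover}, and $\phi(k)\le\epsilon$ for both choices of $k$. By \eqref{eq:cell}, $|B_\zeta-\bar B_\zeta|\le\phi(k)/4$ on $Z\cap C$ for every $\zeta$. An optimal solution of \eqref{eq:joint} is therefore feasible for the LP of a cell containing it. That LP has value at least $h^*-\phi(k)/4$, and hence so has the LP selected in Step 3. Applying the same estimate at $\hat z$ gives $B_{\xi-x}(\hat z)\ge h^*-\phi(k)/2$ and $B_{\gamma_m}(\hat z)\le B_{\eta_m}(\hat z)+\phi(k)$.
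\end{proof}

For $\epsilon\le1/\Lambda$ we have $K(\epsilon)\ge\Lambda$, so the first count is $2^{O(K(\epsilon))}$. It is $2^{O(\epsilon^{-1/3})}$ when $\Lambda_v$ and $\Lambda_w$ are bounded, and $2^{O(\epsilon^{-1/2})}$ when one of them is.

\subsection{Exact evaluation and computation of the risk measure}

An S-shaped function can be almost flat, so a small error in $h$ need not give a small error in $\rho$. Part (iii) of the next theorem avoids this difficulty by rounding the loss and then evaluating $h$ exactly. No bound on slopes enters.

\begin{theorem}\label{thm:exact}
Let $D=\xi_N-\xi_1$ and $0<\epsilon<1$.
\begin{itemize}
\item[(i)] If $\tilde g$ is a positive constant, then
\[
h(x)=\max_{v\in V}B_{\xi-x}(v,\underline w,\overline w),
\]
which is a single LP. Bisection gives $\rho(\xi)$ to within $\epsilon D$ with $\lceil\log_2(1/\epsilon)\rceil$ LPs.
\item[(ii)] For every $\tilde g$, the value $h(x)$ can be computed exactly with $T^{O(N)}$ LPs.
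\item[(iii)] For every $\tilde g$, the risk $\rho(\xi)$ can be computed to within $\epsilon D$ with $T^{O(1/\epsilon)}$ LPs.
\end{itemize}
All these LPs have polynomial size.
\end{theorem}

\begin{proof}
Part (i). Rescale $r$ so that $\tilde g\equiv1$. By \eqref{eq:B1}, the objective is non-decreasing in $w^+$ and non-increasing in $w^-$. The formula follows from Proposition \ref{prop:ext}, and bisection applies because $h$ is monotone.

Part (ii). For fixed $v$, formula \eqref{eq:B2} has the form $(c^-)^\top\Pi^-\psi^-+(c^+)^\top\Pi^+\psi^+$. The linear maps $\Pi^\pm:\R^T\to\R^N$ do not depend on $v$. Apply Proposition \ref{prop:proj} to both maps. Some optimal solution of \eqref{eq:bil} uses a pair of listed weighting functions, and each pair requires one LP over $V$.

Part (iii). Let $k=\lceil2/\epsilon\rceil$ and $x_j=\xi_1+jD/k$ for $0\le j\le k$. Round $\xi$ up to these points. The resulting loss $\hat\xi$ has at most $k+1$ values and satisfies Assumption \ref{as} with the same grid. Also $\xi\le\hat\xi\le\xi+D/k$. Use (ii) to evaluate its constraint function $\hat h$ at every $x_j$, and take the first $j$ with $\hat h(x_j)\le0$. Then $h(x_j)\le0$. If $j\ge2$, we also have $h(x_{j-2})\ge\hat h(x_{j-1})>0$. In all cases $x_j-2D/k\le\rho(\xi)\le x_j$.
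\end{proof}

\section{Lower bounds}

Fix a rational $\delta\in(0,1]$; constants in this section may depend on it. All the hard instances below are instances of the original program \eqref{eq:bil}, with $w_*^\pm=w_0$ and with $\tilde g$ taking values in $\{1,1+\delta\}$. We call a comparison \emph{simple} if it sets a sure amount against a lottery with two outcomes.

An \emph{oracle method} is a deterministic method that knows the grids and all data except the comparisons. It learns about $Z=V\times W\times W$ through queries. A query consists of a closed convex set $C$ and a continuous concave objective. The answer is some maximizer over $Z\cap C$, or a report that $Z\cap C$ is empty. Algorithm \ref{alg} is an oracle method, and so is spatial branch and bound with McCormick envelopes.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] Computing $h(0)$ or $\rho(\xi)$ is NP-hard, even with simple comparisons only. Unless ${\rm P}={\rm NP}$, neither can be computed to within $\epsilon$ in time polynomial in the input length and $1/\epsilon$.
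\item[(ii)] Let $\Lambda_v,\Lambda_w\ge10$ and $n:=\lfloor10^{-7}\delta K(\epsilon)\rfloor\ge1$. An oracle method that finds $h(0)$ to within $\epsilon$ on all instances satisfying \eqref{eq:slopes} makes at least $\frac12e^{n/32}$ queries on one of them.
\item[(iii)] Assume that there is no $c<1$ for which 3-SAT with $m$ clauses can be decided in time $2^{O(m^c)}$. Consider the instances with simple comparisons in any one of the following regimes:
\[
\begin{array}{ll}
\Lambda_v=\Lambda_w=10,&a^*=1/3;\\
\mbox{a prescribed one of $\Lambda_v,\Lambda_w$ equals }10,\quad&a^*=1/2;\\
\Lambda_v,\Lambda_w\le1/\epsilon,&a^*=1.
\end{array}
\]
For $0<a<a^*$, no algorithm finds $h(0)$ to within $\epsilon$ in time $2^{O(\epsilon^{-a})}$ times a polynomial in the input length.
\end{itemize}
\end{theorem}

The assumption in (iii) is weaker than the exponential time hypothesis. For lower bounds of this form, including their derivation from nearly linear PCPs, see \cite{MIT26}.

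All three parts rest on the next proposition. It embeds into \eqref{eq:bil} a variant of norm maximization over a polytope, a problem whose hardness goes back to Mangasarian and Shiau \cite{MS86}. The work lies in respecting the shape constraints and the single radius constraint while keeping an amplitude of order $\phi(n)$. We write $\ind(G)$ for the independence number of a graph $G$.

\begin{proposition}\label{prop:embed}
Let $n\ge1$ and $\Lambda_v,\Lambda_w\ge10$ be integers, and let $[\alpha,\beta]=[-2,2]$. In polynomial time one can construct a loss $\xi$ with $\xi_1=-1$ and $\xi_N=1$, a ball $\cW$, and numbers $b_r,H,\nu,\Gamma\in(0,1)$ with
\[
\Gamma\ge10^{-6}\delta\,\phi(n).
\]
One can also construct an affine map $v\mapsto u(v)\in\R^n$ and simple comparisons defining a set $\cV_0$. For every $b_l<0$, these objects have the following properties.
\begin{itemize}
\item[(a)] For each nonempty rational polytope $U\subset[-2,1]^n$, the set $\cV(U)=\{v\in\cV_0:u(v)\in U\}$ has the form \eqref{eq:V}. It satisfies Assumption \ref{as}, the grids do not depend on $U$, and
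\begin{equation}\label{eq:embed}
h(0)=H+\nu b_l+\frac\Gamma n\max_{u\in U}\sum_{j=1}^n(u_j)_+ .
\end{equation}
If $b_l\ge-1$, then \eqref{eq:slopes} holds at $x=0$.
\item[(b)] For a graph $G$ on $n$ vertices, one further simple comparison per edge defines a set $\cV(U)$ for which the maximum in \eqref{eq:embed} is $\ind(G)$.
\item[(c)] If $\Lambda_v=\Lambda_w=10$, then $\nu\ge e^{-6}/16$ and $|\xi|\ge e^{-5}$.
\end{itemize}
\end{proposition}

The construction is carried out in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Part (i). It is NP-hard to decide whether $\ind(G)\ge s$, for given $G$ and $1\le s\le n$. Apply Proposition \ref{prop:embed}(b) with $\Lambda_v=\Lambda_w=10$ and $b_l=-(H+\Gamma(s-\frac12)/n)/\nu$. Then
\[
h(0)=\frac\Gamma n\Big(\ind(G)-s+\frac12\Big),\qquad\frac\Gamma n\ge10^{-6}\delta n^{-4}.
\]
By (c), $|b_l|$ is bounded by a constant. Divide $b_l$ and $b_r$ by $\max\{1,|b_l|\}$ to restore the normalization. The comparisons are homogeneous in $v$, so this only rescales $h$. Thus $|h(0)|\ge c_1n^{-4}$ for a constant $c_1>0$, and $h(0)>0$ exactly when $\ind(G)\ge s$.

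For $|x|\le e^{-5}/2$, each $\xi_i-x$ keeps its sign and has modulus at least $e^{-5}/2$. Every $v\in\cV_S$ satisfies $v'(y)\le1/|y|$. By \eqref{eq:B2}, $|h(x)-h(0)|\le4e^5|x|$ for these $x$. Since $h$ is monotone, there is a constant $c_2>0$ such that $\rho(\xi)\ge c_2n^{-4}$ if $\ind(G)\ge s$, and $\rho(\xi)\le-c_2n^{-4}$ otherwise. Both claims follow.

Part (ii). We hide a vertex from the oracle, a standard device in lower bounds for convex bodies (compare \cite{BGK01}). Take $b_l=-1$, and write $Z(U)$ for the feasible set of \eqref{eq:bil} associated with $\cV(U)$. Since $k\phi(k)$ is non-increasing, $\phi(n)\ge\epsilon K(\epsilon)/n$. Hence $\Gamma\ge10\epsilon$. For $\sigma\in\{-1,1\}^n$, put
\[
U_0=\{u\in[-1,1]^n:\|u\|_1\le n/4\},\qquad U_\sigma=\operatorname{conv}(U_0\cup\{\sigma\}).
\]
At least half of all $\sigma$ have $n/2$ or more positive entries. For these $\sigma$, the values \eqref{eq:embed} for $U_\sigma$ and $U_0$ differ by at least $\Gamma/4>2\epsilon$.

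Run the method on $Z(U_0)$ and consider one query. Let $C'$ be the set of points of $C$ that are strictly better than the answer, or $C'=C$ if the answer is ``empty''. The image $Y$ of $C'\cap Z([-1,1]^n)$ under $u$ is convex, lies in $[-1,1]^n$ and misses $U_0$. It therefore misses the ball $\{\|u\|_1\le n/4\}$. By separation, there is $q$ with $\|q\|_\infty=1$ and $q^\top u\ge n/4$ on $Y$.

The answer remains valid for $Z(U_\sigma)$ unless $Y$ meets $U_\sigma$. A common point has the form $t\sigma+(1-t)u^0$ with $t>0$ and $u^0\in U_0$, which forces $q^\top\sigma\ge n/4$. By Hoeffding's inequality, this holds for at most a fraction $e^{-n/32}$ of all $\sigma$. If there are fewer than $\frac12e^{n/32}$ queries, some $\sigma$ with at least $n/2$ positive entries is consistent with every answer. The method then errs by more than $\epsilon$ on $U_0$ or on $U_\sigma$.

Part (iii). We use the nearly linear PCP theorem of Dinur \cite{Di07}, which builds on Ben-Sasson and Sudan \cite{BS08}. It provides a constant $c_3\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to ones with $m'\le m(\log m)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable. In the image of an unsatisfiable formula, at most $(1-c_3)m'$ clauses can be satisfied together.

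Form a graph $G$ with one vertex for each occurrence of a literal. Join two occurrences if they lie in the same clause or contradict each other. Then $G$ has $n\le3m'$ vertices, and $\ind(G)$ is the largest number of clauses that can be satisfied together. Apply Proposition \ref{prop:embed}(b) with $b_l=-1$, setting each exponent that is not prescribed to be $10$ equal to $n+10$. In each regime $\phi(n)\ge n^{-1/a^*}$. The satisfiable and unsatisfiable cases differ in $h(0)$ by at least $c_3\Gamma/3$. So the accuracy $\epsilon=10^{-7}c_3\delta n^{-1/a^*}$ distinguishes them, and it satisfies $n+10\le1/\epsilon$. The supposed algorithm would decide 3-SAT in time $2^{O(n^{a/a^*})}$, contrary to the assumption.
\end{proof}

The proof of (i) also shows that the single bilinear constraint $B_\xi(z)\ge0$ makes feasibility of \eqref{eq:joint} NP-hard. The tolerance on these constraints in Theorem \ref{thm:main} therefore cannot be removed unless ${\rm P}={\rm NP}$.

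\section{Concluding remarks}

The bilinear program of Zhang and Xu reduces to one LP for the unweighted ball and is NP-hard for a ball with two weights. For $\epsilon\le1/\Lambda$, the number of convex subproblems needed to solve it globally to accuracy $\epsilon$ is $2^{\Theta(K(\epsilon))}$.

Some points remain open. When $\Lambda$ is much larger than $1/\epsilon$, there is a gap between the lower bound $2^{\Omega(1/\epsilon)}$ and the upper bounds of Theorem \ref{thm:main}. For $\rho(\xi)$ itself, we have not determined the best dependence on $\epsilon$. The oracle bound uses exponentially many comparisons, while the bound for polynomially many comparisons is conditional. Finally, the constants in Algorithm \ref{alg} are large and we have not tested it numerically. A practical version would have to generate its cells adaptively.

\appendix
\section{Supplementary materials: proof of Proposition \ref{prop:embed}}

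The proof has five steps. Put
\begin{gather*}
m_v=\lceil10n/\Lambda_v\rceil,\qquad\theta=1+\frac1{m_v},\qquad d=\frac\delta{16n},\qquad\kappa=\frac d{12m_v},\\
m_w=\lceil10n/\Lambda_w\rceil,\qquad\vartheta=1+\frac1{m_w},\qquad P=4n+2,\qquad\omega=\frac1{4P},\qquad\mu=\frac\omega{m_w},
\end{gather*}
and $\Gamma=n\kappa\mu$. We have $1\le m_v\le n$ and $m_v\le11\max\{1,n/\Lambda_v\}$, and likewise for $m_w$. Hence
\[
\Gamma\ge\frac\delta{4608\,n\,m_vm_w}\ge10^{-6}\delta\,\phi(n).
\]

\medskip\noindent\underline{\bf Step 1.} \emph{The ball and the loss.}
Let $p^*=1/2$ and $\tau_l=\vartheta^{-l}/2$ for $0\le l\le P$. Put $I=(0,1/2)$ and $R=(1-\tau_P,1)$. Name the intervals $(1-\tau_{l-1},1-\tau_l)$, $l=1,\dots,P$, from left to right as
\[
E_n,F_n,E_{n-1},F_{n-1},\dots,E_{-n},F_{-n}.
\]
Their lengths $\tau_l/m_w$ shrink by the factor $\vartheta$ at each step. Let $w_0$ be affine on each interval, with increment $1/4$ on $I$, increment $\omega$ on each $E_j$ and $F_j$, and increment $1/2$ on $R$. Its slope on $F_{-n}$ is $\omega m_w/\tau_P\le1/(16\tau_P)$. So $w_0\in\cW_{inS}$.

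Let $r=3n\mu$, so that $r<3/16$. Set $\tilde g=1$ on $R$ and on the initial fraction $1-j/(4n)$ of $E_j$ for $j=1,\dots,n$. Set $\tilde g=1+\delta$ elsewhere. Then
\begin{equation}\label{eq:mean}
\frac1{|E_j|}\int_{E_j}\frac{1+\tilde g}4=\frac12+jd\quad(1\le j\le n),\qquad\frac{2+\delta}4=\frac12+4nd.
\end{equation}
The grid consists of $0$, $1$, all $\tau_l$ and $1-\tau_l$, and the jumps of $\tilde g$.

Let $y_j=\theta^{j-4n}$ for $-n\le j\le4n$. The loss $\xi$ equals $1$ with probability $1/2$, equals $y_j$ with probability $|E_j|+|F_j|$ for $|j|\le n$, and equals $-1$ with probability $\tau_P$.

\medskip\noindent\underline{\bf Step 2.} \emph{The value functions.}
Let $b_r=\frac12+(4n+1)d$ and $u_j(v)=(v(y_j)-\frac12-jd)/\kappa$ for $1\le j\le n$. Define $\cV_0\subset\cV_S$ by
\begin{equation}\label{eq:base}
v(y_0)=\tfrac12,\quad v(1)=\tfrac12+4nd,\quad v(y_j)+v(y_{-j})=2v(y_0),\quad-2\le u_j(v)\le1\quad(1\le j\le n).
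\end{equation}
Under the reference function $w_0$, a non-negative prospect has value $\sum_y\pi_yv(y)$. Since $w_0$ is a rational piecewise linear bijection, any rational probability vector $\pi$ can be obtained. Simple comparisons therefore express either inequality between $v(s_2)$ and $(1-\lambda)v(s_1)+\lambda v(s_3)$, for $0\le s_1<s_2<s_3$ and rational $\lambda\in(0,1)$. All conditions in \eqref{eq:base} are of this kind, with $(s_1,s_3)=(0,2)$ or $(y_{-j},y_j)$.

Any nontrivial rational linear inequality in $u(v)$ is also a comparison. To see this, write its constant term as a multiple of $v(2)$. Add a multiple of $v(0)=0$ so that the coefficients sum to zero. Then scale the positive and negative parts to probability vectors. Thus $\cV(U)$ has the form \eqref{eq:V}, and the breakpoints at $x=0$ are $-2,-1,0,y_{-n},\dots,y_n,1,2$.

Next we show that every $u\in[-2,1]^n$ comes from a strictly increasing $v\in\cV_0$ that is linear on $[-2,0]$. Set $v(y_{\pm j})=\frac12\pm(jd+\kappa u_j)$ for $1\le j\le n$. Set $v(y_j)=\frac12+jd$ for $j=0$ and $n<j\le4n$. Interpolate linearly, using also the prescribed values at $-2,0,2$. The increments $v(y_{j+1})-v(y_j)$ lie in $[d-4\kappa,d+4\kappa]\subset[2d/3,4d/3]$. Concavity on $[0,2]$ follows from three checks.
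\begin{itemize}
\item The lengths $y_{j+1}-y_j=y_j/m_v$ grow by the factor $\theta$, and $d+4\kappa\le\theta(d-4\kappa)$. So the slopes do not increase on $[y_{-n},1]$.
\item The slope on $[0,y_{-n}]$ is at least $1/(4y_{-n})$. The next slope is at most $4dm_v/(3y_{-n})\le1/(12y_{-n})$.
\item The interval $[y_{4n-1},1]$ has length at most $1/2$, so its slope is at least $4d/3$. The slope on $[1,2]$ is $d$.
\end{itemize}
Hence Assumption \ref{as} holds. If $b_l\ge-1$, all members of $V\times W\times W$ satisfy
\[
2v'\le2/y_{-n}\le2e^{\Lambda_v/2}\le2^{\Lambda_v},\qquad
(w^\pm)'\le1/\tau_P\le2e^{3\Lambda_w/5}\le2^{\Lambda_w}.
\]
This is \eqref{eq:slopes}.

\medskip\noindent\underline{\bf Step 3.} \emph{An upper bound for the positive outcomes.}
Fix $v\in\cV_0$ and let $u=u(v)$. Define $Q$ to be $v(1)$ on $I$, $v(y_j)$ on $E_j\cup F_j$, and $0$ on $R$. By \eqref{eq:B2},
\begin{equation}\label{eq:split}
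B_\xi(z)=\int_0^1Q\,(w^+)'+v(-1)\,w^-(\tau_P).
\end{equation}
By \eqref{eq:base}, $\int_0^1Qw_0'=v(1)/4+\omega(2n+1)=(4+\delta)/16$. Put $H=(4+\delta)/16+r/4$. We claim that
\begin{equation}\label{eq:claim}
\max_{w\in W}\int_0^1Qw'=H+\kappa\mu\sum_{j=1}^n(u_j)_+ .
\end{equation}

Let $w\in W$ and $f=w'-w_0'$. Since $\int f=0$ and $\tilde g\ge1$, we have $\int(1+\tilde g)f_+\le\int\tilde g|f|\le r$. Put $J=Q-(1+\tilde g)/4$. As $Q\ge0$,
\begin{equation}\label{eq:lagr}
\int_0^1Qf\le\int_0^1Qf_+\le\frac r4+\int_0^1Jf_+ .
\end{equation}
By \eqref{eq:mean}, $J=0$ on $I$, and clearly $J<0$ on $R$. On every $F_j$, and on $E_j$ for $j\le0$, we have $J\le-3nd+2\kappa\le-2\kappa$.

Now let $1\le j\le n$ and $a_j=\int_{E_j}f_+$. On $E_j$, the function $J$ is non-increasing with mean $\kappa u_j$, while $f_+$ is non-decreasing. Chebyshev's integral inequality gives $\int_{E_j}Jf_+\le\kappa u_ja_j$. If $a_j>\mu$, then $w'$ reaches at least $(\omega+a_j)/|E_j|$ on $E_j$. By convexity it stays at least this large on $F_j$, so
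\[
\int_{F_j}f_+\ge\frac{\omega+a_j}\vartheta-\omega=\frac{a_j-\mu}\vartheta\ge\frac{a_j-\mu}2.
\]
Using $u_j\le1$, we obtain in all cases
\[
\int_{E_j\cup F_j}Jf_+\le\kappa u_ja_j-\kappa(a_j-\mu)_+\le\kappa\mu(u_j)_+ .
\]
Summing over $j$ in \eqref{eq:lagr} proves ``$\le$'' in \eqref{eq:claim}.

\medskip\noindent\underline{\bf Step 4.} \emph{The bound is attained.}
Starting from $w_0'$, add mass $\mu$ uniformly on each $E_j$ with $1\le j\le n$ and $u_j>0$. This contributes at most $3n\mu=r$ to $\int(1+\tilde g)f_+$. Add mass uniformly on $I$ until that integral equals $r$. Finally, remove the total added mass, which is at most $r/2$, uniformly from $R$.

The new slope on a modified $E_j$ is $(\omega+\mu)/|E_j|=\omega/|F_j|$, which is the slope on $F_j$. The slope on $R$ stays above $1/(4\tau_P)$, hence above the slope on $F_{-n}$. The new function is therefore inverse S-shaped. Its distance from $w_0$ is $r$, because $\tilde g=1$ on $R$. Both inequalities in \eqref{eq:lagr} are now equalities, and $\int Jf_+=\kappa\mu\sum_j(u_j)_+$. This proves \eqref{eq:claim}.

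For the last term in \eqref{eq:split}, let $\nu=\frac12\min_{w\in W}w(\tau_P)$, which one LP computes. By concavity, every $w\in W$ satisfies
\[
w(\tau_P)\ge2\tau_Pw(1/2)\ge2\tau_P(1/4-r/2)\ge\tau_P/4.
\]
So $\nu\ge\tau_P/8$. By convexity, $v(-1)\le b_l/2<0$, with equality for the functions built in Step 2. The last term in \eqref{eq:split} thus has maximum $\nu b_l$, whatever the value of $u$. Maximizing over $u\in U$ gives \eqref{eq:embed} and completes (a).

If $\Lambda_v=\Lambda_w=10$, then $m_v=m_w=n$. Hence $y_{-n}\ge e^{-5}$ and $\tau_P\ge e^{-6}/2$, which gives (c).

\medskip\noindent\underline{\bf Step 5.} \emph{Graphs.}
For each edge $\{i,j\}$ with $i<j$, impose
\[
v(y_{-j})\ge\lambda_{ij}v(y_i),\qquad\lambda_{ij}=\frac{1/2-jd}{1/2+id}\in[7/9,1).
\]
This is a simple comparison with $(s_1,s_2,s_3)=(0,y_{-j},y_i)$. On $\cV_0$ it reads $u_j+\lambda_{ij}u_i\le0$. Let $U$ be the set of $u\in[-2,1]^n$ satisfying these inequalities. The positive coordinates of any $u\in U$ form an independent set, so $\sum_j(u_j)_+\le\ind(G)$. Conversely, set $u_j=1$ on a maximum independent set and $u_j=-2$ elsewhere. This vector lies in $U$, because $1/2\le\lambda_{ij}\le1$, and it attains the bound. This proves (b). \qed

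\end{document}
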